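\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\1}{\operatorname{\mathsf{1}}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\vp}{\varphi}

\title{Large Deviations Due To Just One Summand\\ Under Gaussian Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ summands whose absolute values have a common continuous law, with a regularly varying tail of index $\al$ or a density of order $u^{-1-\al}$, and a Gaussian copula with all correlations at most a fixed $\rho<1$. The summands are either positive, with $\al<1$, or carry independent fair signs, with $\al<2$. No mixing, stationarity, or spectral condition is imposed. We show that if a large-deviation probability of the sum agrees with the union bound merely on the logarithmic scale, then the deviation is due to exactly one summand, with conditional probability tending to $1$. For zones $[x_n,\infty)$ in which the probabilities are polynomially small in $n$, this condition is also necessary, and we express it through the correlation matrix. In particular, all polynomially rare deviations are due to one summand if and only if the expected maximum of the underlying Gaussian vector is asymptotic to $\sqrt{2\ln n}$.
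\end{abstract}

\section{Introduction, results, and discussion.}

Let $S_n:=X_1+\dots+X_n$ be a sum of identically distributed random variables, and write $[n]:=\{1,\dots,n\}$. Say that the deviation $\{S_n>x\}$ is \emph{due to one summand} if, for each fixed $\de\in(0,1)$,
\begin{equation}\label{eq:one}
\P\Big(\bigcup_{i\in[n]}\big\{X_i>x,\ |S_n-X_i|\le\de x,\ \max_{j\ne i}|X_j|\le\de x\big\}\ \Big|\ S_n>x\Big)\to1 .
\end{equation}

For independent summands attracted to a two-sided stable law of index $\al\in(0,2)\setminus\{1\}$, Heyde \cite{heyde} proved that $|S_n|$ and $\max_i|X_i|$ have equivalent large-deviation probabilities. Pinelis \cite{pinelis} treated independent symmetric summands with a density of order $|u|^{-1-\al}$ at infinity, $0<\al<2$. He showed that \eqref{eq:one} then holds for \emph{all} large deviations, that is, whenever $\P(S_n>x)\to0$. For lighter tails and independent summands, the zone of one big jump is studied in \cite{dds,bby}.

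Less is known for dependent summands. Stationary sequences are treated in \cite{mw} under an anti-clustering condition. For a Gaussian copula there are results with $n$ fixed \cite{ar,df}. Liu and Xie \cite{lx} let $n$ grow for Cauchy summands, provided that the eigenvalues of the correlation matrix stay bounded and $n$ is at most a small power of the level. In this note the correlation matrix need not have any structure.

Here is the model. Let $Z=(Z_1,\dots,Z_n)$ be a centered Gaussian vector with unit variances and correlations $\rho_{ij}$, possibly degenerate. Write $Q(u):=\P(Z_1>u)$ and $M:=\max_iZ_i$. Let $G$ be the tail function of a continuous distribution on $(0,\infty)$, and let
\[
Y_i:=\inf\{u>0\colon G(u)\le Q(Z_i)\}.
\]
Thus the $Y_i$'s have tail $G$ and a Gaussian copula. We consider two cases at once:
\begin{enumerate}[(A)]
\item $X_i=Y_i$, and $s:=1$;
\item $X_i=\varepsilon_iY_i$, where the $\varepsilon_i$'s are independent fair signs independent of $Z$, and $s:=2$.
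\end{enumerate}
The conditions on the tail are that, for some $\beta\in(0,s)$ and some real $C$,
\begin{gather}
G(u)\le C(x/u)^\beta G(x)\quad\text{for }0<u\le x, \label{eq:G1}\\
G(y)\sim G(x)\quad\text{whenever }y\sim x\to\infty. \label{eq:G2}
\end{gather}
Both hold if $0<\al<s$ and either $G$ is regularly varying of index $-\al$ or $Y_1$ has a density $\asymp u^{-1-\al}$ as $u\to\infty$. So the setting of \cite{pinelis} is contained in case (B) with independent $Z_i$'s. The only condition on the dependence is
\begin{equation}\label{eq:rho}
\rho_{ij}\le\rho\quad\text{for all }i\ne j,\quad\text{where $\rho\in[0,1)$ is fixed}.
\end{equation}

In limit relations, $G$ is fixed, while $n$, $x$, and the matrix $(\rho_{ij})$ vary along an arbitrary sequence. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ and $b/a$ are eventually bounded. Put
\[
\la:=nG(x).
\]
Under \eqref{eq:G1}, one always has $\P(S_n>x)=O(\la)$; see Lemma~\ref{lem:sum}. The main result says that a very crude bound in the opposite direction forces \eqref{eq:one}.

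\begin{theorem}\label{th:main}
Assume \eqref{eq:G1}, \eqref{eq:G2}, and \eqref{eq:rho}, in case {\rm(A)} or {\rm(B)}. If
\begin{equation}\label{eq:log}
\la\to0\quad\text{and}\quad\ln\P(S_n>x)\sim\ln\la,
\end{equation}
then \eqref{eq:one} holds, and $\P(S_n>x)\sim\P(\max_iX_i>x)$.
\end{theorem}

The next theorem gives a converse and a criterion in terms of the correlation matrix. The criterion uses the means of the variables
\begin{equation}\label{eq:tau}
\tau_i:=\max_{j\ne i}\frac{Z_j-\rho_{ij}Z_i}{1-\rho_{ij}}.
\end{equation}

\begin{theorem}\label{th:iff}
Assume \eqref{eq:G1}, \eqref{eq:G2}, and \eqref{eq:rho}, in case {\rm(A)} or {\rm(B)}. Let $n\to\infty$, and let $x_n>0$ satisfy $\P(S_n>x_n)\le n^{-c}$ for some fixed $c>0$. Define $z_n$ by $Q(z_n)=G(x_n)$. Then the following are equivalent:
\begin{enumerate}[\rm(i)]
\item \eqref{eq:one} holds uniformly in $x\ge x_n$;
\item $\ln\P(S_n>x_n)\sim\ln\big(nG(x_n)\big)$;
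\item for each fixed $\eta>0$, there are $n^{1-o(1)}$ indices $i$ with $\E\tau_i\le(1+\eta)z_n$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Assume \eqref{eq:G1}, \eqref{eq:G2}, and \eqref{eq:rho}, in case {\rm(A)} or {\rm(B)}.
\begin{enumerate}[\rm(a)]
\item Let $n\to\infty$. In order that, for every fixed $c>0$, relation \eqref{eq:one} hold uniformly over all $x$ with $\P(S_n>x)\le n^{-c}$, it is necessary and sufficient that
\begin{equation}\label{eq:extremal}
\E M\sim\sqrt{2\ln n}.
\end{equation}
\item Suppose that $nG(m)$ is bounded, where $m$ is a median of $\max_i|X_i|$. Then $\P(S_n>x)\to0$ if and only if $\la\to0$. In that case $\P(S_n>x)\asymp\la$ and \eqref{eq:one} holds.
\end{enumerate}
\end{corollary}

So the \emph{typical} size of the largest summand decides how polynomially rare deviations of the sum occur. For instance, let $Y_1$ have a density $\asymp u^{-1-\al}$. Then \eqref{eq:extremal} means that $m=n^{1/\al+o(1)}$. The condition in (b), which covers all large deviations, means that $m\asymp n^{1/\al}$, as it is for independent summands.

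Condition \eqref{eq:rho} cannot simply be dropped, since a summand might be repeated. Without it, one group of almost perfectly correlated summands takes the place of the single summand.

\begin{proposition}\label{prop:cluster}
In case {\rm(A)} or {\rm(B)}, let $G(u)\asymp u^{-\al}$ as $u\to\infty$, with $0<\al<s$, and let the correlation matrix be arbitrary. Assume \eqref{eq:log}, and fix $\rho$ and $\de$ in $(0,1)$. Then, given $S_n>x$, with probability tending to $1$ there is an index $i$ such that
\[
\Big|\sum_{j\colon\rho_{ij}\le\rho}X_j\Big|\le\de x\quad\text{and}\quad\max_{j\colon\rho_{ij}\le\rho}|X_j|\le\de x .
\]
\end{proposition}

For the exceedances of the Gaussian vector itself, there is an explicit inequality.

\begin{theorem}\label{th:gauss}
Let $\rho_{ij}<1$ for $i\ne j$, and let $I$ be the almost surely unique index with $Z_I=M$. Take any $\rho\in[0,1)$ and any $z$ with $p:=\P(M>z)<1/2$. Then
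\begin{equation}\label{eq:gauss}
\P\big(Z_j>z\text{ for some $j$ with }\rho_{Ij}\le\rho\ \big|\ M>z\big)
\le\frac4{1-\rho}\,\frac{\sqrt{1+\ln\big(nQ(z)/p\big)}}{Q^{-1}(p)} .
\end{equation}
\end{theorem}

Recall that $Q^{-1}(p)\sim\sqrt{2\ln(1/p)}$ as $p\to0$. Let $N$ be the number of $i$ with $Z_i>z$. Under \eqref{eq:rho}, the left-hand side of \eqref{eq:gauss} is $\P(N\ge2\mid N\ge1)$. Since $p\le\E N=nQ(z)$, it follows that
\[
\P(N\ge2)\le\frac{4\E N}{(1-\rho)\,Q^{-1}(\E N)}\quad\text{if }\E N<1/2 .
\]
Thus, under \eqref{eq:rho}, $\P(N\ge2)=o(\E N)$ as $\E N\to0$, uniformly in the dimension.

\begin{proposition}\label{prop:sharp}
Fix $\rho$ and $\theta$ in $(0,1)$, let $\rho_{ij}=\rho$ for all $i\ne j$, and let $n\to\infty$. There are levels $z$ such that $p=\P(M>z)\to0$,
\[
\P(N\ge2\mid N\ge1)\to1-\theta,\quad\text{and}\quad
\frac{\ln\big(nQ(z)/p\big)}{\ln(1/p)}\to(1-\rho)\Big(\frac{1-\theta}\theta\Big)^2 .
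\]
\end{proposition}

\begin{remark}
Letting $\theta$ approach $1$, we see that the square-root order in \eqref{eq:gauss} is optimal for each fixed $\rho\in(0,1)$. By Lemma~\ref{lem:sum} below, the same example shows that, for any fixed $\eta>0$, relation \eqref{eq:one} may fail while $\la\to0$ and $\P(S_n>x)\ge\la^{1+\eta}$. So the exponent in \eqref{eq:log} cannot be relaxed. \qed
\end{remark}

\begin{remark}
Suppose that $\E\tau_i\sim\sqrt{2\gamma_0\ln n}$ uniformly in $i$, and that $G(x_n)=n^{-\gamma+o(1)}$ with $\gamma>1$. By Theorem~\ref{th:iff}, \eqref{eq:one} holds uniformly in $x\ge x_n$ if and only if $\gamma\ge\gamma_0$. The critical value is included. For equal correlations $\rho$, one has $\gamma_0=1/(1-\rho)$. \qed
\end{remark}

\begin{remark}
The usual way to exclude two big summands, used also in \cite{pinelis}, is to bound the expected number of pairs of them. This cannot give our results. Take about $n^\rho$ independent blocks of size about $n^{1-\rho}$, with correlation $\rho\in(0,1)$ inside each block. Choosing the block with the largest common factor, and then its largest coordinate, gives \eqref{eq:extremal}. So \eqref{eq:one} holds when $G(x)=n^{-\gamma}$, for any $\gamma>1$. Yet the expected number of pairs within a common block with both $Y_i>x$ and $Y_j>x$ is $n^{2-\rho-2\gamma/(1+\rho)+o(1)}$. If $\gamma<1+\rho$, this exceeds $\la$ by a power of $n$. \qed
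\end{remark}

\begin{remark}
Our proof has two steps. Ehrhard's inequality \cite{ehrhard} turns the logarithmic information \eqref{eq:log} into an exact local power law for a smooth version of the sum. Gaussian integration by parts then shows that this power law leaves no room for two weakly correlated big terms.

The idea of playing Ehrhard's inequality against a first-moment bound is due to van Handel and to Gozlan, Madiman, Roberto, and Samson; see \cite{gmrs}, where it yields an improved Markov inequality for log-convex functions. The integration by parts is a standard device for spin glasses \cite{talagrand}. Lemma~\ref{lem:max} is known (see e.g.\ \cite{cck}), and the ratios in \eqref{eq:tau} appear in \cite{tta}. Gaussian vectors satisfying \eqref{eq:extremal} are called extremal; see \cite{dez}. \qed
\end{remark}

\begin{remark}
Some limitations should be noted. In the independent case, \cite{pinelis} lets $\de$ tend to $0$ at explicit rates, and we give no such rates. The necessity statements concern only polynomially small probabilities. Finally, for $\al\ge1$ we rely on the independent signs. Without them, long-range dependence can govern even the typical size of the sum \cite{sh}. \qed
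\end{remark}

\section{Proofs.}

Let $\vp$ be the standard normal density, and let $h:=\vp/Q$. The function $h$ is increasing, $h(u)\le|u|+1$ for all $u$, and
\begin{equation}\label{eq:h}
u\le h(u)\le u+1/u\ \text{ for }u>0,\qquad \ln\frac{Q(u)}{Q(v)}=\int_u^vh .
\end{equation}
We use two classical facts.
\begin{itemize}
\item \emph{Ehrhard's inequality} \cite{ehrhard}; see also \cite[Lemma~3.1]{gmrs}. If $V$ is a convex function of $Z$, then $t\mapsto Q^{-1}(\P(V>t))$ is concave on the interval where it is finite.
\item \emph{Gaussian concentration} \cite[\S2.5 and Theorem~5.8]{blm}. If $\tau$ is the maximum of at most $n$ centered jointly Gaussian variables with variances $\le K^2$, then $\E\tau\le K\sqrt{2\ln n}$, and $\P(\pm(\tau-\E\tau)\ge u)\le e^{-u^2/(2K^2)}$ for $u>0$.
\end{itemize}

Only levels $x>0$ with $G(x)<1$ will matter. For such $x$, define $z$ by $Q(z)=G(x)$, and put $p:=\P(M>z)$. Then $\la=nQ(z)$ and $\{Y_i>x\}=\{Z_i>z\}$. Also, $G(Y_i)=Q(Z_i)$. The letter $C$ denotes constants that do not depend on $n$, $x$, or the correlation matrix.

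\begin{proof}[Proof of Theorem~\ref{th:main}]
We need four lemmas. Put $b:=s/\beta>1$ and
\[
U_i:=\ln\frac{Q(z)}{Q(Z_i)},\qquad W_A:=\sum_{j\in A}e^{bU_j}\ \ (A\subseteq[n]),\qquad W:=W_{[n]},\qquad V:=\frac1b\ln W .
\]
Since $h$ is increasing, each $U_i$ is convex in $Z_i$. Hence $V$ is a convex function of $Z$. Since $Q(Z_i)$ is uniform on $(0,1)$, the variable $U_i$ has a density bounded by $Q(z)e^{-u}$. So, for all real $t$,
\begin{equation}\label{eq:first}
\P(V>t)\le\E\min(1,e^{-bt}W)\le\la\int_\R\min(1,e^{b(u-t)})\,e^{-u}\,du=\frac{b\la}{b-1}\,e^{-t}.
\end{equation}

\begin{lemma}\label{lem:max}
Let $\rho_{ij}<1$ for $i\ne j$, and put
\[
R(u):=\sum_i\P(\tau_i\le u),\qquad r(u):=\frac{\P(M>u)}{nQ(u)} .
\]
Then $\tau_i$ is independent of $Z_i$, and $\{I=i\}=\{Z_i>\tau_i\}$ almost surely. The maximum $M$ has density $\vp R$. The function $r$ is nondecreasing, and $R/n\le r\le1$.
\end{lemma}

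\begin{proof}
The numerators in \eqref{eq:tau} are uncorrelated with $Z_i$. The inequality $Z_j<Z_i$ holds exactly when the $j$th ratio in \eqref{eq:tau} is less than $Z_i$. (If $n=1$, we set $\tau_1=-\infty$.) This gives the first two claims and the formula for the density. Therefore $nr(u)=\E(R(Z_1)\mid Z_1>u)$. The remaining claims follow because $R$ is nondecreasing and at most $n$.
\end{proof}

\begin{lemma}\label{lem:sum}
Assume \eqref{eq:G1}. For any $Z$-measurable random set $A\subseteq[n]$ and any $\eta\in(0,1]$,
\begin{equation}\label{eq:small}
\P\Big(\Big|\sum_{j\in A}X_j\Big|>\eta x\ \text{ or }\ \max_{j\in A}|X_j|>\eta x\Big)\le C\eta^{-s}\E\min(1,W_A),
\end{equation}
with $C$ independent of $\eta$. Also,
\begin{equation}\label{eq:two-sided}
p/4\le\P(S_n>x)\le C\E\min(1,W)=O(\la).
\end{equation}
Finally, \eqref{eq:one} implies $\P(N\ge2)=o(p)$.
\end{lemma}

\begin{proof}
Let $\Delta:=\sum_{j\in A}(Y_j/x)^s$. In both cases (A) and (B), $\E\big(|\sum_{j\in A}X_j|^s\mid Z\big)=x^s\Delta$. So, given $Z$, the event in \eqref{eq:small} has probability at most $2\eta^{-s}\min(1,\Delta)$. If $Y_j\le x$, then $(Y_j/x)^\beta\le Ce^{U_j}$ by \eqref{eq:G1}. If $Y_j>x$, then $U_j>0$. Hence $\min(1,\Delta)\le C\min(1,W_A)$, which proves \eqref{eq:small}. Taking $A=[n]$ and using \eqref{eq:first}, we get the upper bounds in \eqref{eq:two-sided}.

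On the event $\{M>z\}$ we have $\P(S_n>x\mid Z)\ge1/4$. Indeed, it suffices that a largest $Y_i$ get the plus sign and that the sum of the other terms be nonnegative. This gives the lower bound in \eqref{eq:two-sided}, and also $\P(N\ge2)\le4\P(S_n>x,\,N\ge2)$. The union in \eqref{eq:one} is contained in $\{N=1\}$. So \eqref{eq:one} implies that the last probability is $o(\P(N=1))=o(p)$.
\end{proof}

\begin{lemma}\label{lem:power}
Let $T$ be the tail function of a convex function of $Z$, and suppose that $0<T(t)\le Le^{-t}$ for all real $t$. Let these objects vary so that $L\to0$ and $\ln T(0)\sim\ln L$. Then
\begin{align}
T(t)&=T(0)\,e^{-(1+o(1))t}&&\text{whenever }t=o(\ln(1/L)),\label{eq:power1}\\
T(t)&\le T(0)\,e^{-t+o(1)|t|}&&\text{uniformly in }t\in\R.\label{eq:power2}
\end{align}
\end{lemma}

\begin{proof}
Put $g:=Q^{-1}\circ T$, $w:=g(0)$, and $\ell:=\ln(L/T(0))\ge0$. Then $w\to\infty$, $w^2\sim2\ln(1/L)$, and $\ell=o(w^2)$. Take any $a>0$ with $1+\ell=o(a)$ and $a=o(w^2)$. By \eqref{eq:h},
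\begin{equation}\label{eq:Qratio}
\ln\frac{Q(w+y)}{Q(w)}=-(1+o(1))\,wy\quad\text{uniformly in }|y|\le2a/w .
\end{equation}
Fix $\eta\in(0,1)$. Since $T(\pm a)\le T(0)e^{\ell\mp a}$, relation \eqref{eq:Qratio} shows that eventually
\[
g(t)\ge w+\frac{t-\eta|t|}w
\]
for $t=\pm a$. By Ehrhard's inequality, $g$ is concave on $[-a,a]$, so that this bound holds for all $t\in[-a,a]$. Concavity also gives $g(t)\le2w-g(-t)$. Therefore
\[
|g(t)-w-t/w|\le\eta|t|/w\quad\text{for }|t|\le a .
\]
As $\eta$ is arbitrary, \eqref{eq:Qratio} now yields $T(t)=T(0)e^{-(1+o(1))t}$ uniformly in $|t|\le a$. This proves \eqref{eq:power1}, because $a$ can be chosen to exceed any given $|t|=o(w^2)$. For $|t|>a$ we have $T(t)\le T(0)e^{\ell-t}$ and $\ell\le(\ell/a)|t|$, which completes the proof of \eqref{eq:power2}.
\end{proof}

\begin{lemma}\label{lem:key}
Assume \eqref{eq:G1} and \eqref{eq:log}, with an arbitrary correlation matrix. Fix $\rho\in[0,1)$, and put $p_*:=\P(W>1)$. Then $\P(W>u)\sim u^{-1/b}p_*$ for each fixed $u>0$. Moreover, there is a $Z$-measurable index $J$ such that
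\begin{equation}\label{eq:key}
\E\min(1,W_A)=o(p_*),\quad\text{where }A:=\{j\colon\rho_{Jj}\le\rho\}.
\end{equation}
\end{lemma}

\begin{proof}
Note that $z\to\infty$, since $\la\to0$. Let $T(t):=\P(V>t)$.

\emph{Step 1: the tail of $V$.} By \eqref{eq:log} and \eqref{eq:two-sided}, $\E\min(1,W)=\la^{1+o(1)}$. By \eqref{eq:first}, for any $t_0\ge0$,
\[
\E\min(1,W)=\int_{-\infty}^0be^{bt}\,T(t)\,dt\le T(-t_0)+C\la e^{-(b-1)t_0}.
\]
Choose $t_0=o(\ln(1/\la))$ so that the last term is at most half of the left-hand side. Using \eqref{eq:first} once more, we get $T(-t_0)=\la^{1+o(1)}$. Now apply \eqref{eq:power1} to $V+t_0$, with $L=\frac b{b-1}\la e^{t_0}$ and $t=t_0$. This gives
\begin{equation}\label{eq:p*}
p_*=T(0)=\la^{1+o(1)}.
\end{equation}
So Lemma~\ref{lem:power} applies to $V$ itself. Hence $T(t)/p_*\to e^{-t}$ for each fixed $t$, which is the first claim. By \eqref{eq:power2}, the condition $b>1$, and dominated convergence,
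\begin{equation}\label{eq:dc}
\frac1{p_*}\int_\R k(t)\,T(t)\,dt\to\int_\R k(t)\,e^{-t}\,dt
\end{equation}
for any fixed measurable function $k$ with $|k(t)|\le C\min(1,e^{bt})$.

Let $\psi(t):=e^{bt}/(1+e^{bt})$. Then $\psi'=b(\psi-\psi^2)$, so that
\[
f:=\psi^2-(1-1/b)\psi=(\psi-\psi')/b .
\]
We have $\E f(V)=\int f'T$, and likewise for $\psi$. Moreover,
\[
\int_\R f'(t)e^{-t}\,dt=\int_\R f(t)e^{-t}\,dt=-\frac1b\int_\R\big(\psi(t)e^{-t}\big)'\,dt=0 .
\]
Thus \eqref{eq:dc} gives
\begin{equation}\label{eq:psi}
\E\psi(V)=O(p_*),\qquad\E\psi(V)^2=(1-1/b)\E\psi(V)+o(p_*).
\end{equation}

\emph{Step 2: integration by parts.} Put $a_i:=e^{bU_i}/(1+W)$, so that $\sum_ia_i=\psi(V)\le1$. Each $a_i$ is a smooth function of $Z$, with
\[
\partial a_i/\partial Z_j=b\,h(Z_j)\,\big(a_i\1(i=j)-a_ia_j\big).
\]
These derivatives grow at most linearly. Hence $\E Z_ia_i=\sum_j\rho_{ij}\E\,\partial a_i/\partial Z_j$. Summing over $i$, we obtain
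\begin{equation}\label{eq:ibp}
\E\sum_ia_iZ_i=b\E\sum_ia_ih(Z_i)-b\E\sum_{i,j}\rho_{ij}a_ia_jh(Z_j).
\end{equation}

Let $D(u):=|u-z|+|h(u)-z|$. We claim that
\begin{equation}\label{eq:err}
\E\sum_ia_iD(Z_i)=o(zp_*).
\end{equation}
Fix $\eta\in(0,1/2)$, and note that $D(u)\le2|u|+2z+1$. We split the terms into three groups.
\begin{itemize}
\item If $|Z_i-z|\le\eta z$, then $D(Z_i)\le2\eta z+2/z$. By \eqref{eq:psi}, these terms contribute at most $C(\eta z+1/z)p_*$, with $C$ independent of $\eta$.
\item If $|Z_i-z|>\eta z$ and $|Z_i|\le3z$, then $D(Z_i)\le9z$, and $|U_i|\ge\eta z^2/2$ by \eqref{eq:h}. Use $a_i\le\min(1,e^{bU_i})$ and the bound on the density of $U_i$. These terms contribute at most $Cz\la e^{-c_1z^2}$, where $c_1:=\eta\min(1,b-1)/2$.
\item The terms with $|Z_i|>3z$ contribute at most $Cn\vp(3z)$, which is eventually less than $\la e^{-z^2}$.
\end{itemize}
Eventually $e^{-z^2}\le Q(z)\le\la$. So, by \eqref{eq:p*}, the last two contributions are $o(zp_*)$. As $\eta$ is arbitrary, \eqref{eq:err} follows.

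Since $|\sum_i\rho_{ij}a_i|\le1$, the bound \eqref{eq:err} allows us to replace $Z_i$, $h(Z_i)$, and $h(Z_j)$ in \eqref{eq:ibp} by $z$, at a cost $o(zp_*)$. Hence
\[
\E\sum_{i,j}\rho_{ij}a_ia_j=(1-1/b)\E\psi(V)+o(p_*).
\]
Subtracting this from the second relation in \eqref{eq:psi}, we get
\begin{equation}\label{eq:Theta}
\E\Theta=o(p_*),\quad\text{where }\Theta:=\sum_{i,j}(1-\rho_{ij})a_ia_j\ge0 .
\end{equation}

\emph{Step 3: the choice of $J$.} Let $J$ be the first index $i$ minimizing $\sum_j(1-\rho_{ij})a_j$. Then
\[
\Theta\ge\psi(V)\sum_j(1-\rho_{Jj})a_j\ge(1-\rho)\frac{W\,W_A}{(1+W)^2}.
\]
Fix $t>0$. On the event $\{|V|\le t\}$, we thus have $W_A\le C_t\Theta$, where $C_t$ depends only on $t$, $b$, and $\rho$. Consequently,
\[
\E\min(1,W_A)\le C_t\E\Theta+T(t)+\E\min(e^{-bt},W).
\]
The last term equals $\int_{-\infty}^{-t}be^{bu}T(u)\,du$. By \eqref{eq:Theta} and Step 1, the right-hand side divided by $p_*$ tends to $e^{-t}+\frac b{b-1}e^{-(b-1)t}$. Letting $t\to\infty$ proves \eqref{eq:key}.
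\end{proof}

We return to Theorem~\ref{th:main}. Under \eqref{eq:rho}, the set $A$ in \eqref{eq:key} is $[n]\setminus\{J\}$. The largest of the $U_i$'s is $U_I$. So $W':=W_{[n]\setminus\{I\}}\le W_A$, and $\E\min(1,W')=o(p_*)$. Since $r$ is nondecreasing,
\[
p_*\le\P(W'>1/2)+\P\big(Q(M)<2^{1/b}Q(z)\big)\le o(p_*)+2^{1/b}p .
\]
Thus $p_*=O(p)$, and $\E\min(1,W')=o(p)$. By \eqref{eq:small}, if $\eta\to0$ slowly enough, then the event
\[
B:=\Big\{|S_n-X_I|>\eta x\ \text{ or }\ \max_{j\ne I}|X_j|>\eta x\Big\}
\]
has probability $o(p)$. The monotonicity of $r$ and condition \eqref{eq:G2} also give
\[
\P(|Y_I-x|\le\eta x)\le p\,\frac{G((1-\eta)x)-G((1+\eta)x)}{G(x)}=o(p).
\]
Once $\eta<\de$, the following four events coincide outside $B\cup\{|Y_I-x|\le\eta x\}$: the event $\{S_n>x\}$, the event $\{X_I>x\}$, the event $\{\max_iX_i>x\}$, and the union in \eqref{eq:one}. Since $\P(X_I>x)\ge p/2$, both conclusions of Theorem~\ref{th:main} follow.
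\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iff}]
We show that each of (i), (ii), and (iii) is equivalent to
\begin{equation}\label{eq:r}
r(z_n)=n^{-o(1)}.
\end{equation}
By \eqref{eq:two-sided}, $Q(z_n)\le4n^{-c}$, so that eventually $z_n\ge\sqrt{c\ln n}$. The ratios in \eqref{eq:tau} have variances at most $K^2:=(1+\rho)/(1-\rho)$. Put $z^*:=2K\sqrt{2\ln n}$. By Gaussian concentration, $\P(\tau_i>z^*)\le1/n$. So, by Lemma~\ref{lem:max},
\begin{equation}\label{eq:z*}
r(u)\ge1/2\quad\text{for }u\ge z^*.
\end{equation}
Hence, in deriving \eqref{eq:r}, we may assume that $z_n\le z^*$, and so $z_n^2\asymp\ln n$. We shall also use the obvious bound
\begin{equation}\label{eq:back}
r(u)\ge r(v)\,Q(v)/Q(u)\quad\text{for }u\le v .
\end{equation}

\emph{Relation \eqref{eq:r} implies {\rm(i)} and {\rm(ii)}.} For $x\ge x_n$, we have $\la\,r(z_n)/4\le\P(S_n>x)\le C\la$ and $\P(S_n>x)\le n^{-c}$. So \eqref{eq:log} holds along any choice of $x\ge x_n$. This contains (ii), and Theorem~\ref{th:main} gives (i).

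\emph{Condition {\rm(ii)} implies \eqref{eq:r}.} Take $x=x_n$. By Theorem~\ref{th:main} and \eqref{eq:two-sided}, $\P(S_n>x)\asymp p=\la\,r(z_n)$. So $\ln r(z_n)=o(\ln(1/\la))$. It remains to note that $\ln(1/\la)\le\ln(1/Q(z_n))=O(\ln n)$.

\emph{Condition {\rm(i)} implies \eqref{eq:r}.} Every $z\ge z_n$ corresponds to some $x\ge x_n$. So, by Lemma~\ref{lem:sum}, $\P(N\ge2)=o(p)$ uniformly in $z\ge z_n$.

Fix $\eta\in(0,1/2)$, and put $z':=z+\eta/z$. Suppose that $z'<\tau_i<Z_i\le\tau_i+\eta/z$. Then $I=i$. For an index $j$ attaining the maximum in \eqref{eq:tau},
\[
Z_j=\tau_i+\rho_{ij}(Z_i-\tau_i)\ge\tau_i-\eta/z>z,
\]
so that $N\ge2$. By \eqref{eq:h}, $Q(u)-Q(u+\eta/z)\ge(1-e^{-\eta})Q(u)$ for $u\ge z$. Conditioning on $\tau_i$ and summing over $i$, we get
\[
(1-e^{-\eta})\P(\tau_I>z')\le\P(N\ge2)=o(p).
\]
On the other hand, $p\le\P(\tau_I>z')+R(z')Q(z)$. Therefore, by \eqref{eq:back},
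\[
R(z')\ge(1-o(1))\,nr(z)\ge(e^{-\eta}-o(1))\,nr(z')
\]
uniformly in $z\ge z_n$. So, for large $n$, we have $R\ge(1-2\eta)nr$ on $[z_n',\infty)$, where $z_n':=z_n+\eta/z_n$. Almost everywhere on this half-line,
\[
(\ln r)'=h\,\Big(1-\frac R{nr}\Big)\le2\eta h .
\]
If $z_n'<z^*$, integrate this bound from $z_n'$ to $z^*$. In either case, \eqref{eq:z*} yields $r(z_n')\ge\frac12Q(z^*)^{2\eta}$. By \eqref{eq:back}, it follows that $r(z_n)\ge n^{-8K^2\eta-o(1)}$. As $\eta$ is arbitrary, \eqref{eq:r} holds.

\emph{Condition {\rm(iii)} is equivalent to \eqref{eq:r}.} Write $z=z_n$, let $\nu(\eta)$ be the number of indices in (iii), and fix $\eta\in(0,1)$. By Lemma~\ref{lem:max}, \eqref{eq:h}, and concentration,
\[
nr(z)\le R((1+\eta)z)+ne^{-\eta z^2}\le\nu(2\eta)+ne^{-\eta^2z^2/(2K^2)}+ne^{-\eta z^2}.
\]
Since $z^2\ge c\ln n$, relation \eqref{eq:r} implies (iii). Conversely, concentration gives $R((1+2\eta)z)\ge\nu(\eta)/2$ for large $n$. So, by Lemma~\ref{lem:max}, \eqref{eq:back}, and \eqref{eq:h},
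\[
r(z)\ge\frac{\nu(\eta)}{2n}\,\frac{Q((1+2\eta)z)}{Q(z)}\ge\frac{\nu(\eta)}{2n}\,e^{-8\eta z^2}.
\]
Here we may assume that $z^2=O(\ln n)$, and $\eta$ is arbitrary. Thus (iii) implies \eqref{eq:r}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Assume \eqref{eq:extremal}, and put $z_0:=\E M-2$. By concentration, $\P(M>z_0)\ge1/2$. Also, $nQ(z_0)=n^{o(1)}$. Hence $r(z_0)=n^{-o(1)}$. If $\P(S_n>x)\le n^{-c}$, then $p\le4n^{-c}$, so that eventually $z>z_0$. Now \eqref{eq:two-sided} gives $\P(S_n>x)=\la n^{o(1)}$. Thus \eqref{eq:log} holds, and Theorem~\ref{th:main} applies.

Conversely, fix $c>0$, and let $x_n$ be the smallest $x$ with $\P(S_n>x)\le n^{-c}$. Then $x_n\to\infty$, by \eqref{eq:two-sided}. By assumption, condition (i) of Theorem~\ref{th:iff} holds, and hence so does \eqref{eq:r}. At $x=x_n$, relations \eqref{eq:two-sided} and \eqref{eq:G1} give
\[
n^{-c}<\P(S_n>x_n/2)\le C\la\quad\text{and}\quad\la\,r(z_n)=p\le4n^{-c}.
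\]
So both $\la$ and $p$ are $n^{-c+o(1)}$, and $z_n\sim\sqrt{2(1+c)\ln n}$. By concentration,
\[
\sqrt{2\ln n}\ge\E M\ge z_n-\sqrt{2\ln(1/p)}=\big(\sqrt{1+c}-\sqrt c+o(1)\big)\sqrt{2\ln n}.
\]
Letting $c\downarrow0$ gives \eqref{eq:extremal}.

(b) If $\la\to0$, then $\P(S_n>x)\to0$ by \eqref{eq:two-sided}. If $\P(S_n>x)\to0$, then $p\to0$, so that eventually $x>m$. Since $r$ is nondecreasing, $p/\la\ge1/(2nG(m))$. By \eqref{eq:two-sided}, $\P(S_n>x)\asymp\la$. So \eqref{eq:log} holds, and Theorem~\ref{th:main} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cluster}]
Condition \eqref{eq:G1} holds with $\beta=\al$. By \eqref{eq:small} and \eqref{eq:key}, the index $i=J$ has the stated property outside an event of probability $o(p_*)$. So it is enough to show that $p_*=O(\P(S_n>x))$.

We have $e^{bU_j}=(G(x)/G(Y_j))^{s/\al}\le C(1+Y_j^s)/x^s$. Also, $nx^{-s}\to0$, since $\la\to0$. So there is a constant $u$ such that, eventually, $W>u$ implies $\sum_jY_j^s>(2x)^s$. In case (A), the latter inequality gives $S_n>x$. In case (B), it gives $\P(S_n>x\mid Z)\ge3/32$, by symmetry and the Paley--Zygmund inequality, because $\E(S_n^4\mid Z)\le3(\sum_jY_j^2)^2$. Finally, $\P(W>u)\asymp p_*$ by Lemma~\ref{lem:key}.
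\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
Put
\[
w:=Q^{-1}(p),\quad y:=\sqrt{1+\ln(nQ(z)/p)},\quad d:=\frac yw,\quad\kappa:=\frac\rho{1-\rho},\quad\sigma:=\frac z{(1+3d)w}.
\]
The right-hand side of \eqref{eq:gauss} is $4(1+\kappa)d$, and we may assume that it is less than $1$. Since $y\ge1$ and $p\ge Q(z)$, we then have $z\ge w>4$. By Ehrhard's inequality, $g(u):=Q^{-1}(\P(M>u))$ is concave where it is finite. Note that $g(z)=w$.

We first bound the slope of $g$ from below. Since $zy/\sigma=yw+3y^2$ and $nQ(z)\le pe^{y^2}$, relations \eqref{eq:h} give
\[
\P(M>z+y/\sigma)\le nQ(z)\,e^{-zy/\sigma}\le p\,e^{-yw-2y^2}\le Q(w+y).
\]
So $g(z+y/\sigma)\ge g(z)+y$. By concavity, $g'\ge\sigma$ almost everywhere to the left of $z$, as long as $g$ is finite.

For $0\le u\le w/z$, the monotonicity of $r$ gives
\[
\P(M>z-u)\le p\,Q(z-u)/Q(z)\le p\,e^{2w}\le\tfrac12e^{-w^2/2+2w}\le\tfrac12 .
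\]
Hence $0\le g(z-u)\le w-\sigma u$. The density of $M$ is $\vp R=\vp(g)g'$. So, for almost all such $u$,
\[
R(z-u)\ge\frac{\sigma\vp(w-\sigma u)}{\vp(z-u)}\ge\frac{\sigma\vp(w)}{\vp(z)}\exp\Big(-(z-\sigma w)u-\frac{\sigma^2u^2}2\Big).
\]
Here $z-\sigma w\le3dz$ and $\sigma^2u\le z/w\le dz$. Therefore
\begin{equation}\label{eq:R}
R(z-u)\ge\frac{\sigma\vp(w)}{\vp(z)}\,(1-4dzu).
\end{equation}
In fact \eqref{eq:R} holds for every $u\ge0$, because $R$ is monotone and nonnegative and the right-hand side is negative for $u\ge w/z$.

Now suppose that $Z_i=z+v$ with $v>0$, and that $\tau_i\le z-\kappa v$. Then $I=i$. For every $j$ with $\rho_{ij}\le\rho$,
\[
Z_j\le\rho_{ij}Z_i+(1-\rho_{ij})\tau_i\le\rho Z_i+(1-\rho)\tau_i\le z .
\]
We have $Q(z)\ge(1-z^{-2})\vp(z)/z$, $z^{-2}\le d$, and $\int_0^\infty v\vp(z+v)\,dv\le\vp(z)/z^2$. So, by \eqref{eq:R}, the probability that $M>z$ while $Z_j\le z$ for all $j$ with $\rho_{Ij}\le\rho$ is at least
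\[
\int_0^\infty\vp(z+v)R(z-\kappa v)\,dv
\ge\frac{\vp(w)}w\,\frac{1-d-4\kappa d}{1+3d}
\ge p\,\big(1-4(1+\kappa)d\big).
\]
This is \eqref{eq:gauss}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Write $Z_i=\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_i$, with independent standard normal $\xi_0,\dots,\xi_n$. Define $\zeta$ by $nQ(\zeta)=1$, and put
\[
v:=\theta\zeta\sqrt{\rho/(1-\rho)},\qquad z:=\sqrt\rho\,v+\sqrt{1-\rho}\,\zeta .
\]
The variable $v(\xi_0-v)/\theta$ has density $\frac{\vp(v)}v\,\theta e^{-\theta t-\theta^2t^2/(2v^2)}$ at $t$. Given that it equals $t$, the count $N$ is binomial with mean $nQ(\zeta-t/\zeta)$. This mean tends to $e^t$, and it is at most $e^t$ for $t\le0$. By the Poisson limit theorem and dominated convergence,
\begin{align*}
\frac v{\vp(v)}\P(N\ge1)&\to\int_\R\big(1-e^{-e^t}\big)\,\theta e^{-\theta t}\,dt=\Gamma(1-\theta),\\
\frac v{\vp(v)}\P(N=1)&\to\int_\R e^te^{-e^t}\,\theta e^{-\theta t}\,dt=\theta\,\Gamma(1-\theta).
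\end{align*}
This proves the first limit, and it shows that $2\ln(1/p)\sim v^2$. Since $2\ln n\sim\zeta^2$, we also have
\[
2\ln\frac{nQ(z)}p\sim\zeta^2+v^2-z^2=\big(\sqrt\rho\,\zeta-\sqrt{1-\rho}\,v\big)^2=(1-\rho)\Big(\frac{1-\theta}\theta\Big)^2v^2,
\]
which proves the second limit.
\end{proof}

\end{document}
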